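# How Many Distinct Node Features Do Graph Filter Surrogates Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph filtering can be made fair by letting a node-wise neural network edit the priors before they are propagated. Krasanakis and Papadopoulos (2023) state a universal approximation theorem for this scheme, and infer that its input features only need to separate nodes with different targets. We show that this is false and determine by how much. Fix a personalized pagerank or heat kernel filter, or any filter in a wider admissible class. Allow priors of either sign, and let features depend on the graph and on a bounded target. On undirected graphs with at most $n$ nodes and for small errors $\epsilon\ge 1/n$, symmetric normalization needs in the worst case $\Theta(1/\epsilon)$ distinct feature vectors for mean error $\epsilon$, $\Theta(\epsilon^{-1}\log(2+n\epsilon))$ for root mean square error, and $\Theta(n^{1/3}\epsilon^{-2/3})$ for maximum error. We obtain matching bounds for every $L_p$ error and for column-wise normalization too, and the lower bounds use two-valued targets. In contrast, $O(\log n)$ feature vectors suffice to recommend any community with perfect AUC, which is optimal for personalized pagerank.

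## 1. Introduction

Graph filters turn prior node values into posterior scores by spreading them along edges. These scores drive ranking and recommendation, so it matters that they treat groups of nodes fairly. One way to achieve this is to keep the filter and change its priors (Tsioutsiouliklis et al., 2021).

Krasanakis and Papadopoulos (2023) learn the new priors with a multilayer perceptron that reads the features of one node at a time. Their approximation theorem (their Subsection 3.3) says that, for suitable objectives, this reaches the ideal posteriors to any accuracy once the features include the original priors and all signals in the objective. Their Appendix A draws a wider conclusion. Graph neural networks often owe their universality to features that identify every node, but here it should be enough to identify classes of nodes that share a target.

The two views are far apart: a two-valued target would need two distinct feature vectors under one and $n$ under the other. The first cannot hold in general, because nodes with equal targets may receive different amounts from their neighbors and then need different priors. This observation does not say how many are needed, since a network that tolerates errors can compensate for a wrong prior at one node by changing others.

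We make three contributions:

a) We find the worst-case number of distinct feature vectors, up to constant factors, for every admissible filter, every $L_p$ error and both common normalizations (Theorem 4). As $p$ passes a critical value, this number changes from independent of $n$, to logarithmic, to polynomial. The upper bounds use signed priors and features chosen for the target.

b) We give fairness tasks in which the features of Krasanakis and Papadopoulos take at most four values, whereas a small constant maximum error requires $\Omega(n^{1/3})$ values (Corollary 5). This refutes their approximation theorem as stated, at every depth and width.

c) We show that $O(\kappa\log n)$ values give perfect AUC under any positive definite filter with eigenvalue ratio $\kappa$. The factor $\log n$ is necessary for personalized pagerank. If edge weights are allowed, some filters need the whole product (Theorem 6).

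## 2. Background and Related Work

Subsection 2.1 describes the filters we study, Subsection 2.2 recalls fair prior editing, and Subsection 2.3 covers the closest earlier results. Table 1 collects the notation.

| Notation | Interpretation |
|---|---|
| $x[v]$ | Value of graph signal $x$ at node $v\in\mathcal V$ |
| $\lVert x\rVert_p$ | Normalized norm $(\lvert\mathcal V\rvert^{-1}\sum_v\lvert x[v]\rvert^p)^{1/p}$, or $\max_v\lvert x[v]\rvert$ if $p=\infty$ |
| $A,\ D,\ d_v$ | Adjacency matrix, degree matrix, degree of $v$ |
| $\gamma$ | $1/2$ for symmetric and $1$ for column-wise normalization |
| $q,\ r,\ r^*$ | Priors, posteriors, target posteriors |
| $\lambda_1,\ \lambda_{\max},\ \kappa$ | Minimum and maximum of $F$ on $[-1,1]$, and $\lambda_{\max}/\lambda_1$ |
| $\theta$ | The exponent $\gamma-1/p$ |

*Table 1: Notation.*

### 2.1 Graph Signal Processing

Graphs are undirected and have no isolated nodes. They are unweighted unless we say otherwise. The normalized adjacency matrix is $\hat A=D^{\gamma-1}AD^{-\gamma}$ with $\gamma\in\{1/2,1\}$. A filter $F(z)=\sum_{j\ge0}f_jz^j$ has real, absolutely summable coefficients and produces posteriors $r=F(\hat A)q$.

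A filter is *positive definite* if $\lambda_1>0$. We call it *admissible* if in addition $f_1\neq0$ and, when $\gamma=1$, it has no zero in the closed complex unit disk. Personalized pagerank, $(1-a)/(1-az)$ with $0<a<1$, and heat kernels, $e^{t(z-1)}$ with $t>0$, are admissible.

We use Wiener's (1932) lemma in the following form: if a filter $F$ has no zero in the closed unit disk, then the Taylor coefficients of $1/F$ are absolutely summable.

### 2.2 Fairness through Prior Editing

Posteriors satisfy *parity* for a protected set $S$ if their averages on $S$ and on its complement agree. Tsioutsiouliklis et al. (2021) impose such constraints on pagerank while minimizing the squared distance from the original posteriors $r_0=F(\hat A)q_0$. Kariotakis and Konar (2026) instead insert fairness projections into the propagation.

Krasanakis and Papadopoulos (2023) follow the predict-then-propagate design of Klicpera et al. (2019):

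$$q[v]=\psi(H^{(0)}[v]),\qquad r=F(\hat A)q. \tag{1}$$

Here $\psi$ is a neural network with real outputs. For symmetric filters, the feature matrix $H^{(0)}$ has columns $q_0$, $r_0$ and the indicator $\mathbf 1_S$. Quality is measured by a mean relative error and by the AUC of community recommendations. For targets in $[1,2]$, the mean error relative to the target is within a factor of two of $\|r-r^*\|_1$.

### 2.3 Node Identifiers and Quantization

Unique or random identifiers make message passing networks universal (Loukas, 2020; Abboud et al., 2021; see Li and Leskovec, 2022). Nerem et al. (2026) study random features, including features drawn from finite palettes. These networks alternate propagation with learned nonlinear maps, whereas (1) propagates once through a given filter. Wang and Zhang (2022) prove universality of linear spectral networks under spectral assumptions, but they learn the filter.

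Our upper bounds are a form of noise shaping. On graphs, Krahmer et al. (2023) and Maly and Veselovska (2026) quantize bandlimited signals so that a low-pass filter removes most of the error. Our targets are not bandlimited and our filters are invertible. We know of no earlier bound for this setting other than the trivial $n$.

Two ingredients are classical. A minimizer of a quadratic energy over a discrete set satisfies a pointwise bound, as in Hopfield (1982) networks and in the analysis of halftoning by Lieberman and Allebach (2000). Grids that coarsen away from zero are standard in scalar quantization (Gray and Neuhoff, 1998).

## 3. Features Needed to Approximate Posteriors

If $H^{(0)}$ has $k$ distinct rows, then the priors in (1) take at most $k$ values, whatever $\psi$ is. Conversely, priors $q$ with $k$ values arise from the single feature column $q$ and the network $\psi(x)=\mathrm{relu}(x)-\mathrm{relu}(-x)$. Counting feature vectors is therefore the same as counting prior values.

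**Definition 1.** *$K_p(n,\epsilon)$ is the least $k$ with the following property. For every graph with at most $n$ nodes and every target with $\|r^*\|_\infty\le2$, some priors $q$ with at most $k$ distinct values satisfy $\|F(\hat A)q-r^*\|_p\le\epsilon$.*

Subsections 3.1 and 3.2 develop the tools for upper and lower bounds. Subsection 3.3 combines them, and Subsection 3.4 returns to fairness. Proofs are in Appendix A.

### 3.1 Rounding priors jointly

Rounding each entry of $F(\hat A)^{-1}r^*$ separately lets small errors accumulate at high-degree nodes. Joint rounding avoids this. For a point $x$ of a discrete set $\Gamma\subset\mathbb R$, let $\mathrm{gap}(x)$ be the larger of its distances to the previous and next points of $\Gamma$.

**Lemma 2.** *Let $F$ be positive definite. Let $\Gamma$ contain $0$ and have finitely many points in each bounded interval. For every target $r^*$ there is $q\in\Gamma^{\mathcal V}$ whose error $e=F(\hat A)q-r^*$ satisfies*

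$$|e[v]|\le\tfrac12\lambda_{\max}\,\mathrm{gap}(q[v])$$

*whenever $q[v]$ is not an endpoint of $\Gamma$. If $\gamma=1/2$, then also $\|q\|_2\le2\|r^*\|_2/\lambda_1$ and $\|e\|_2\le\sqrt\kappa\,\|r^*\|_2$.*

The error at a node thus depends only on the grid spacing at its own prior. Few nodes have large priors, so the grid can be coarse far from zero.

### 3.2 Graphs that force many prior values

For a lower bound, we must prevent the permitted errors from adjusting each hub separately. We therefore use hubs whose neighborhoods nearly coincide.

Fix an integer $b\ge2$. For integers $w,N\ge1$, let $h=(b+1)w$. The graph $G(w,N)$ has $h$ *hubs* and $h$ *blocks* of $N$ nodes each, both indexed modulo $h$. Hub $i$ is adjacent to all nodes of all blocks except blocks $i+1,\dots,i+w$, and there are no other edges. This graph has $h(N+1)$ nodes. It is connected, since any two hubs share a block and every block has an adjacent hub.

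A target has *contrast* $\alpha>0$ if it is constant on the hubs and its block averages equal some constant, except on blocks $w+1,\dots,2w$, where they are larger by $\alpha$.

**Lemma 3.** *For every admissible filter there are $b\ge2$ and $c_0,c_1,C_1>0$ such that the following holds for all $p\in[1,\infty]$. Suppose that $r^*$ has contrast $\alpha$ on $G(w,N)$ and*

$$\|F(\hat A)q-r^*\|_p\le c_0\,\alpha\min\{1,N^\theta/w\}.$$

*Then $q$ takes at least $w/4$ values. If also $\alpha=1$, $\|r^*\|_\infty\le2$ and $w\ge32$, then it takes at least $w/16$ values of magnitude in $[c_1N^\gamma,C_1N^\gamma]$.*

Intuitively, each step from one hub to the next exchanges a high-target block for a low-target one. The hub priors must offset this, and so they form a staircase that small errors cannot flatten.

### 3.3 Matching bounds

**Theorem 4.** *Let $F$ be admissible, $p\in[1,\infty]$ and $\theta=\gamma-1/p$. There is $\epsilon_0>0$ such that, for $1/n\le\epsilon\le\epsilon_0$,*

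$$K_p(n,\epsilon)=\begin{cases}\Theta(\epsilon^{-1})&\text{if }\theta<0,\\[2pt] \Theta\big(\epsilon^{-1}\log(2+n\epsilon)\big)&\text{if }\theta=0,\\[2pt] \Theta\big(\epsilon^{-1}(n\epsilon)^{\theta/(1+\theta)}\big)&\text{if }\theta>0.\end{cases}$$

*The constants and $\epsilon_0$ depend only on $F$, $\gamma$ and $p$. The lower bounds hold for targets with values in $\{1,2\}$, and on connected graphs if $\theta\ne0$.*

| Error | Symmetric | Column-wise |
|---|---|---|
| Mean ($p=1$) | $\epsilon^{-1}$ | $\epsilon^{-1}\log(2+n\epsilon)$ |
| Root mean square ($p=2$) | $\epsilon^{-1}\log(2+n\epsilon)$ | $n^{1/3}\epsilon^{-2/3}$ |
| Maximum ($p=\infty$) | $n^{1/3}\epsilon^{-2/3}$ | $n^{1/2}\epsilon^{-1/2}$ |

*Table 2: Worst-case order of the number of distinct feature vectors.*

Two-valued targets are therefore as hard as arbitrary bounded ones, up to constants. At the same time, $o(n)$ feature vectors suffice whenever $n\epsilon\to\infty$. All three expressions are $\Theta(n)$ at $\epsilon=1/n$, so a linear number is needed from that accuracy onwards.

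### 3.4 A fairness task with insufficient features

The hard graphs are regular on each side, so the original posteriors need not reveal anything that distinguishes the hubs.

**Corollary 5.** *Let $F$ be admissible with non-negative coefficients. There are $\epsilon_1,c>0$ and connected graphs of arbitrarily large order $n$, with binary priors $q_0$ and protected sets $S$, for which the following holds. Let $r^*$ be the signal satisfying parity that is closest to $r_0$ in squared distance. The features $(q_0,r_0,\mathbf 1_S,r^*)$ have at most four distinct rows, but all priors with $\|F(\hat A)q-r^*\|_\infty\le\epsilon_1$ take at least $c\,n^{\gamma/(1+\gamma)}$ values.*

To compare with the approximation theorem of Krasanakis and Papadopoulos, take symmetric normalization, no post-processing and the loss $\|r-r^*\|_2^2$. This loss has a unique minimum, and its Hessian predicts its gradients exactly. The original priors and all signals in the loss are feature columns. Their hypotheses therefore hold, yet no network approaches the minimum once $cn^{1/3}>4$.

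## 4. Features Needed for Recommendation

Community recommendation only asks that members score above non-members. We say that priors *separate* a community if every member has a strictly larger posterior than every non-member, that is, if the AUC equals one. The size of the scores is now free, and far fewer values are needed than for maximum error.

**Theorem 6.** *Let $F$ be positive definite, under either normalization.*

*(a) Every community of an $n$-node graph is separated by priors with at most $2(\kappa+1)\ln(4n+1)+1$ values. This also holds for weighted graphs whose degrees differ by a factor of at most $n$.*

*(b) If $F$ is personalized pagerank, there is $c=c(a)>0$ such that, for all large $n$, separating some community of a connected unweighted graph with at most $n$ nodes requires $c\ln n$ values.*

*(c) Suppose that $\omega=F(0)/F(-1)-1>0$. For all $n$ large enough in terms of $F$, separating some community of a connected weighted graph as in (a), with at most $n$ nodes, requires $(\omega/61)\ln n$ values.*

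Heat kernels have $\omega=e^t-1$. The one-hop filters $1+az$ with $0<a<1$ have $\omega=(\kappa-1)/2$. Hence, for each $\kappa\ge2$ and large $n$, part (a) is optimal on weighted graphs up to an absolute constant.

## 5. Discussion

### 5.1 The role of unequal degrees

Suppose that an admissible filter has no zero in the closed unit disk, and that degrees differ by a factor of at most an integer $\Delta$. Since $\hat A^j=D^\gamma(D^{-1}A)^jD^{-\gamma}$, Wiener's lemma bounds the $L_\infty$ operator norm of $F(\hat A)^{-1}$ by $O(\Delta^\gamma)$. Lemma 2 with a uniform grid then achieves maximum error $\epsilon$ with $O(\Delta^\gamma/\epsilon)$ values. For $\epsilon\le c_0$, Lemma 3 with $N=\Delta$ and $w=\lfloor c_0\Delta^\gamma/\epsilon\rfloor$ matches this. For such filters, the growth with $n$ in Table 2 is therefore caused by unequal degrees.

### 5.2 Applicability and limitations

Our bounds are worst-case, and we have not optimized their constants. On a particular graph, the column $r_0$ may already distinguish all nodes. The upper bounds select features with knowledge of the target and may use negative priors. They describe what the architecture can express, and give no guarantee about training.

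The lower bounds apply to every node-wise map $\psi$. They also allow the output to be rescaled by a scalar, which can be absorbed into the priors. They do not cover output transformations that read node features again, such as the group rescaling in the full system of Krasanakis and Papadopoulos. Thus, they do not contradict that system's experimental results.

## 6. Conclusions and Future Work

For admissible filters, we determined the worst-case order of the number of distinct feature vectors that prior editing needs. It is governed by the error measure and the normalization, and it does not decrease when the target has only two classes. Perfect recommendation needs only logarithmically many.

We leave open the corresponding rates for non-negative priors and targets that these can reach. It also remains to obtain the critical lower bound of Theorem 4 on connected graphs, and to remove the edge weights from Theorem 6(c).

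## Appendix A. Proofs

Throughout, let $\Omega=D^{1-2\gamma}$ and $M=\Omega F(\hat A)$. Since $\hat A=\Omega^{-1/2}(D^{-1/2}AD^{-1/2})\Omega^{1/2}$, the matrix $M$ is symmetric and

$$\lambda_1\Omega\preceq M\preceq\lambda_{\max}\Omega. \tag{2}$$

### Proof of Lemma 2

Let $q^*=F(\hat A)^{-1}r^*$ and $E(q)=(q-q^*)^TM(q-q^*)$. The sublevel sets of $E$ are bounded, so it has a minimizer $q$ on $\Gamma^{\mathcal V}$. If $q[v]+t\in\Gamma$, then changing this coordinate cannot decrease $E$. Hence

$$0\le2t\,\Omega[v,v]e[v]+t^2M[v,v]\le\Omega[v,v]\big(2t\,e[v]+t^2\lambda_{\max}\big).$$

Moving to the next and to the previous grid point gives the two sides of the bound on $e[v]$.

If $\gamma=1/2$, then $E(q)\le E(0)\le|\mathcal V|\,\|r^*\|_2^2/\lambda_1$. Also, $E(q)/|\mathcal V|$ is at least $\lambda_1\|q-q^*\|_2^2$ and at least $\|e\|_2^2/\lambda_{\max}$. Together with $\|q^*\|_2\le\|r^*\|_2/\lambda_1$, these give the remaining claims. ∎

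### Proof of Lemma 3

Near zero, write $1/F(z)=\sum_jg_jz^j$, where $g_1=-f_1/f_0^2\ne0$. Choose $b\ge2$ so large that this expansion holds and converges absolutely for $|z|\le1/b$, and

$$\sum_{j\ge1}|g_{2j+1}|b^{-2j}\le|g_1|/16.$$

Set

$$\mu_0=\sum_{j\ge0}|g_{2j}|b^{-2j},\qquad c_0=\min\Big\{\frac1{34(b+1)},\ \frac{|g_1|}{64\mu_0b(b+1)}\Big\}.$$

For $x\in\mathbb R^h$, write $|x|_1=\sum_i|x[i]|$. Let $r=F(\hat A)q$ and $e=r-r^*$.

*Step 1: a formula for the hub priors.* For a graph signal $x$, let $x_H\in\mathbb R^h$ list its hub values and let $x_B\in\mathbb R^h$ list its block averages. The power mean inequality gives

$$|e_B|_1\le2h\|e\|_p,\qquad|e_H|_1\le2hN^{1/p}\|e\|_p. \tag{3}$$

Let $U[i,j]=1/(bw)$ if $j-i\in\{1,\dots,w\}$ modulo $h$, and $U[i,j]=0$ otherwise. Its row and column sums are $1/b$, and $T=\mathbf 1\mathbf 1^T/(bw)-U$ is doubly stochastic. Hubs have degree $bwN$ and block nodes have degree $bw$, so

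$$(\hat Ax)_H=N^\gamma Tx_B,\qquad(\hat Ax)_B=N^{-\gamma}T^Tx_H.$$

Consequently,

$$\begin{pmatrix}q_H\\N^\gamma q_B\end{pmatrix}=F(\mathcal T)^{-1}\begin{pmatrix}r_H\\N^\gamma r_B\end{pmatrix},\qquad\mathcal T=\begin{pmatrix}0&T\\T^T&0\end{pmatrix}.$$

The symmetric matrix $\mathcal T$ preserves pairs of constant vectors and pairs of zero-mean vectors. On the latter, $T$ acts as $-U$, so $\mathcal T$ has spectral norm at most $1/b$ there and the expansion of $1/F$ applies. Let $\Pi$ subtract the mean of a vector. Then

$$q_H=\bar q\,\mathbf 1+P\Pi r_H-g_1N^\gamma UQ\Pi r_B, \tag{4}$$

where $\bar q$ is the mean of $q_H$ and

$$P=\sum_{j\ge0}g_{2j}(UU^T)^j,\qquad Q=\sum_{j\ge0}\frac{g_{2j+1}}{g_1}(U^TU)^j.$$

With respect to $|\cdot|_1$, the operator norm of $P$ is at most $\mu_0$, and that of $Q-I$ is at most $1/16$.

Let $\chi$ be the indicator of $\{w+1,\dots,2w\}$. The matrices $P,Q,U$ map constant vectors to constant vectors. Hence, up to a constant vector,

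$$q_H=Pe_H-\mathrm{sign}(g_1)\,s\,\varphi, \tag{5}$$

where

$$s=\frac{|g_1|\alpha N^\gamma}{bw},\qquad\varphi=bw\,U(\chi+\xi),\qquad\xi=(Q-I)\chi+Qe_B/\alpha.$$

*Step 2: the staircase.* By (3) and the choice of $c_0$, we have $|e_B|_1\le\alpha w/17$. Therefore $|\xi|_1\le w/16+w/16=w/8$. For $1\le i\le w$,

$$\varphi[i]-\varphi[i-1]=1+\zeta_i,\qquad\zeta_i=\xi[i+w]-\xi[i],\qquad\sum_{i=1}^w|\zeta_i|\le w/8.$$

We use a discrete form of F. Riesz's rising sun argument. Call $i\in\{1,\dots,w\}$ a *record* if $\varphi[i]-i/2>\varphi[j]-j/2$ for all $0\le j<i$. From $i=0$ to $i=w$, the running maximum of $\varphi[i]-i/2$ grows by at least $w/2-w/8$. It grows only at records, and by at most $1/2+|\zeta_i|$ at record $i$. There are thus at least $w/2$ records. By definition, their values of $\varphi$ are pairwise more than $1/2$ apart.

*Step 3: errors at the hubs.* By (3) and the hypothesis,

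$$|Pe_H|_1\le2\mu_0(b+1)c_0\alpha N^\gamma\le ws/32.$$

So at most $w/4$ entries of $Pe_H$ exceed $s/8$ in magnitude. Discard those indices. By (5), at least $w/4$ records remain whose priors are pairwise more than $s/4$ apart. This proves the first claim.

*Step 4: magnitudes.* Under the additional assumptions, (3) gives $|r_H|_1+N^\gamma|r_B|_1\le8hN^\gamma$. The action of $F(\mathcal T)^{-1}$ on pairs of constant vectors gives $|\bar q|\le8N^\gamma/\lambda_1$. Equation (4) now yields $|q_H|_1\le ChN^\gamma$ for some $C=C(F)$. Hence at most $w/8$ hub priors exceed $C_1N^\gamma$ in magnitude, where $C_1=8(b+1)C$.

Let $c_1=|g_1|/(256b)$. Among the separated priors of Step 3, at most $w/32+1\le w/16$ have magnitude below $sw/256=c_1N^\gamma$. At least $w/4-w/8-w/16=w/16$ remain. ∎

### Proof of Theorem 4

**Upper bounds.** Let $\sigma=1/\gamma$ and $\beta=\sigma/p$, so that $1-\beta=\sigma\theta$. Let $\eta\le1$ be a sufficiently small constant multiple of $\epsilon$. Divide $[0,1]$ into $\lceil1/\eta\rceil$ equal parts. For each $j\ge0$, divide $[2^j,2^{j+1}]$ into $\lceil2^{j\sigma\theta}/\eta\rceil$ equal parts. Let $\Gamma$ consist of all endpoints and their negatives. Then $\mathrm{gap}(x)\le\eta\max\{1,|x|\}^\beta$, and

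$$\big|\Gamma\cap[-2^J,2^J]\big|=O\Big(J+\eta^{-1}+\eta^{-1}\sum_{0\le j<J}2^{j\sigma\theta}\Big). \tag{6}$$

*Case $\theta\ge0$.* Take $q$ from Lemma 2. We claim that $\|q\|_\sigma=O(1)$. For $\gamma=1/2$, this is part of the lemma. For $\gamma=1$, the matrix $\hat A$ has $L_1$ operator norm one, and $\mu=\sum_j|g_j|$ is finite by Wiener's lemma. As $\beta\le1$,

$$\|q\|_1\le\mu(2+\|e\|_1)\le2\mu+\tfrac12\mu\lambda_{\max}\eta\,(1+\|q\|_1).$$

Taking $\eta\le1/(\mu\lambda_{\max})$ gives $\|q\|_1\le4\mu+1$, as claimed. It follows that

$$\|e\|_p\le\tfrac12\lambda_{\max}\eta\,\big\|\max\{1,|q|\}\big\|_\sigma^\beta\le\epsilon/2. \tag{7}$$

By Markov's inequality, $O(n2^{-J\sigma})$ nodes have $|q[v]|>2^J$, and each contributes at most one value. The other values are counted by (6). Choose the least $J\ge0$ with $2^{J\sigma}\ge(n\epsilon)^{1/(1+\theta)}$. The total is $O(\epsilon^{-1}\log(2+n\epsilon))$ if $\theta=0$, and $O(\epsilon^{-1}(n\epsilon)^{\theta/(1+\theta)})$ if $\theta>0$.

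*Case $\theta<0$.* Here $\gamma=1/2$ and $p<2$. Apply Lemma 2 to $\Gamma\cap[-2^J,2^J]$. Both $\|q\|_2$ and $\|e\|_2$ are $O(1)$, uniformly in $J$. Nodes whose priors are not endpoints contribute at most $\epsilon/2$ to $\|e\|_p$, as in (7).

The remaining nodes form a fraction $O(4^{-J})$ of the graph. By Hölder's inequality, they contribute $O(4^{-J(1/p-1/2)})$. This is at most $\epsilon/2$ for some $J=O(\log(1/\epsilon))$. The count (6) is then $O(1/\epsilon)$.

**Lower bounds.** On $G(w,N)$, use the target that equals $2$ on blocks $w+1,\dots,2w$ and $1$ elsewhere. It has contrast one. Let $c=\min\{c_0/4,\,1/(3b+3)\}$, and take $\epsilon_0\le c/32$.

*Case $\theta<0$.* Take $N=1$ and $w=\lfloor c/\epsilon\rfloor$. The graph has $2h\le1/\epsilon\le n$ nodes, and $\epsilon\le c_0/w$. Lemma 3 gives $w/4=\Omega(1/\epsilon)$ values.

*Case $\theta>0$.* Let $k=\epsilon^{-1}(n\epsilon)^{\theta/(1+\theta)}$. Then $n/k\ge1$ and $(n/k)^\theta/k=\epsilon$. Take $N=\lceil n/k\rceil$ and $w=\lfloor ck\rfloor$. The graph has at most $(b+1)ck\cdot3n/k\le n$ nodes, and $c_0N^\theta/w\ge\epsilon$. Lemma 3 gives $\Omega(k)$ values.

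*Case $\theta=0$.* Take $w=\lfloor c/\epsilon\rfloor\ge32$ and an integer $R\ge2$ with $R^\gamma>C_1/c_1$. Let $\ell=1+\lfloor\log_{2R}(n\epsilon)\rfloor$, so that $\ell R^{\ell-1}\le n\epsilon$. For $0\le j<\ell$, the graph $G(w,R^j)$ has at most $R^j/\epsilon\le n/\ell$ nodes. Take disjoint copies of it that together have between $n/(2\ell)$ and $n/\ell$ nodes, and form the union over all $j$.

Suppose that $\|e\|_p\le\epsilon$. For at least $\ell/2$ indices $j$, the sum of $|e[v]|^p$ over the corresponding copies is at most $2n\epsilon^p/\ell$. For each such $j$, some copy has normalized error at most $4\epsilon\le c_0/w$. Lemma 3 supplies $w/16$ values with magnitudes in $[c_1R^{j\gamma},C_1R^{j\gamma}]$. These intervals are disjoint, so there are at least $\ell w/32=\Omega(\epsilon^{-1}\log(2+n\epsilon))$ values. ∎

### Proof of Corollary 5

Take $G(w,N)$ with $N$ even, $N\ge2F(1)/f_0$ and $w=\lfloor N^\gamma\rfloor$. Call half of the nodes of each block *seeds*, and let $q_0$ be their indicator. Let $S$ consist of the non-seeds in blocks $w+1,\dots,2w$.

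The signal equal to $1$ on seeds, $-1$ on other block nodes and $0$ on hubs lies in the kernel of $\hat A$. Also, $\hat A$ preserves the space of signals that are constant on each side, and $\hat A^2$ fixes it pointwise. Let $f_{\mathrm{even}}=\sum_jf_{2j}\le F(1)$. Then $r_0$ equals $(f_{\mathrm{even}}+f_0)/2$ on seeds, $(f_{\mathrm{even}}-f_0)/2$ on other block nodes, and a non-negative constant on hubs. Its overall mean therefore exceeds its mean on $S$ by at least

$$\frac{N}{N+1}\cdot\frac{f_{\mathrm{even}}}2-\frac{f_{\mathrm{even}}-f_0}2\ge\frac{f_0}4.$$

Parity means orthogonality to $\mathbf 1_S-(|S|/n)\mathbf 1$. Hence $r^*=r_0+t(\mathbf 1_S-(|S|/n)\mathbf 1)$ with $t\ge f_0/4$. The feature rows are constant on hubs, on seeds, on $S$ and on the remaining nodes.

The target has contrast $t/2\ge f_0/8$. Lemma 3 with $p=\infty$ and $\epsilon_1=c_0f_0/8$ gives $w/4$ values. Since $n=\Theta(N^{1+\gamma})$, this is $\Omega(n^{\gamma/(1+\gamma)})$. ∎

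### Proof of Theorem 6

Let $y[v]=1$ for community members and $y[v]=-1$ otherwise. Let $Y=\mathrm{diag}(y)$.

**(a)** Let $\Gamma=\{\kappa((1+1/\kappa)^i-1):i\ge0\}$. The successor of each $x\in\Gamma$ is $x+1+x/\kappa$. Choose $x\in\Gamma^{\mathcal V}$ to minimize

$$\Phi(x)=\tfrac12x^T\big(YMY-\tfrac12\lambda_1\Omega\big)x-\lambda_{\max}\mathbf 1^T\Omega x.$$

A minimizer exists by (2). Put $q=Yx$ and $r=F(\hat A)q$. Raising $x[v]$ by $t=1+x[v]/\kappa$ cannot decrease $\Phi$. Dividing the change by $t\,\Omega[v,v]$ and using (2) gives

$$0\le y[v]r[v]-\tfrac12\lambda_1x[v]-\lambda_{\max}+\tfrac12t\lambda_{\max}=y[v]r[v]-\tfrac12\lambda_{\max}.$$

So $q$ separates the community.

Next, $\Phi(x)\le\Phi(0)=0$. By (2) and the Cauchy–Schwarz inequality, $x^T\Omega x\le16\kappa^2\,\mathbf 1^T\Omega\mathbf 1$. The diagonal entries of $\Omega$ differ by a factor of at most $n$, so $x[v]\le4\kappa n$. The grid indices in use are therefore at most $\ln(4n+1)/\ln(1+1/\kappa)\le(\kappa+1)\ln(4n+1)$. Counting both signs and zero proves (a).

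In both lower bounds, the graph is bipartite and the community is its positive side. Let $W=D^{-1}A$, so that $\hat A=D^\gamma WD^{-\gamma}$. Separating posteriors can be written as

$$r=\tau\mathbf 1+YD^\gamma z, \tag{8}$$

where $\tau$ is a threshold and $z[v]>0$ for all $v$.

**(b)** *The graph.* Fix an integer $R\ge(289/a)^2$, and let $m=\lfloor\frac13\log_R(n/2)\rfloor$. For a word $u$ over $\mathbb Z_R$, let $[u]\subseteq\mathbb Z_R^m$ be the set of length-$m$ words that begin with $u$.

For $0\le i<m$, layer $i$ on side $\pm$ consists of the triples $(\pm,u,x)$, where $u$ has length $i$ and $x\in\mathbb Z_R^m\times\mathbb Z_R^m$. Join $(+,u,x)$ to $(-,u',x')$ if $x'-x\in[u]\times[u']$. The graph has at most $2R^{3m}\le n$ nodes and the following properties on both sides.

1. A node of layer $i$ has $R^{2m-i}$ neighbors in each opposite layer. Thus all layers have equal total degree. The two layers numbered $0$ are completely joined, so the graph is connected.
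2. For $i<m-1$, the neighborhood of $(\pm,u,x)$ is split into equal parts by the neighborhoods of the $R$ nodes obtained by appending one letter to $u$.

Below, fractions of a side are measured by total degree.

*The priors.* By (8) and property 1,

$$(1-a)q[v]-\tau=d_v^\gamma\Big(y[v]\big(z[v]+a(Wz)[v]\big)-at\Big),$$

where $t=\tau(WD^{-\gamma}\mathbf 1)[v]$ does not depend on $v$. By negating $q$ and exchanging the sides if necessary, assume that $t\ge0$. Put $B[v]=(Wz)[v]+t>0$, and call $v$ *good* if

$$\tfrac a2\,d_v^\gamma B[v]\le|(1-a)q[v]-\tau|\le9\,d_v^\gamma B[v].$$

We claim that at least $1/8$ of one side is good. On the negative side, the middle term equals $d_v^\gamma(z[v]+aB[v])$. So every node there with $z[v]\le8B[v]$ is good.

Suppose that these nodes make up less than $1/8$ of that side. Draw a uniform edge with negative end $v$ and positive end $v'$. Given $v$, Markov's inequality shows that $z[v']\le8(Wz)[v]$ with probability at least $7/8$. Thus $z[v]\ge z[v']+8t$ with probability at least $49/64>3/4$.

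It follows that, for at least half of the positive side, this inequality holds on at least half of the incident edges. Each such $v'$ has $B[v']\ge z[v']/2+5t$. Therefore

$$\tfrac{3a}5B[v']\le z[v']+aB[v']-2at\le3B[v'],$$

so $v'$ is good. This proves the claim.

*Counting values.* On the side given by the claim, draw $x$ and a length-$m$ word uniformly. Let $v_i$ be the node defined by $x$ and the prefix of length $i$. It is uniform in layer $i$, so the expected number of good $v_i$ is at least $m/8$.

For $j>i$, property 2 gives $\mathbb E[B[v_j]\mid v_i]=B[v_i]$, while $d_{v_j}=R^{i-j}d_{v_i}$. Call $i$ *dominant* if

$$9\,d_{v_j}^\gamma B[v_j]<\tfrac a2\,d_{v_i}^\gamma B[v_i]\quad\text{for all }j>i.$$

By Markov's inequality and a union bound, $i$ fails to be dominant with probability at most $(18/a)\sum_{l\ge1}R^{-l/2}\le1/16$. Some outcome therefore has at least $m/16$ indices that are both good and dominant. Along these indices, $|(1-a)q[v_i]-\tau|$ strictly decreases, so their priors are distinct.

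**(c)** *The graph.* Let $\rho=(1+5/\omega)^2$, $N_1=\lceil1/(\rho-1)\rceil$ and $N_{i+1}=\lceil\rho N_i\rceil$. Then $\rho N_i\le N_{i+1}\le\rho^2N_i$. Give each side $m=\lfloor\ln n/(3\ln\rho)\rfloor$ layers of sizes $N_1,\dots,N_m$.

Join each node of layer $i$ to each opposite node of layer $j$ with weight $1/(N_iN_j)$. For large $n$, there are at most $2mN_1\rho^{2m}\le n$ nodes. Degrees in layer $i$ equal $m/N_i$, so their ratios are at most the number of nodes.

*The priors.* For a signal $x$, let $\bar x_\pm$ be the average of its layer means on side $\pm$. The matrix $W$ returns $\bar x_\mp$ at every node of side $\pm$. Decomposing $x$ into its components for the eigenvalues $1$, $-1$ and $0$ gives

$$F(0)\big(F(W)^{-1}x\big)[v]=x[v]+t_\pm\quad\text{on side }\pm,\qquad t_+-t_-=\omega(\bar x_+-\bar x_-).$$

Apply this to $x=D^{-\gamma}r$. By (8), $\bar x_+-\bar x_-=\bar z_++\bar z_-$, which we denote by $\zeta>0$. One of $t_+$ and $-t_-$ is therefore some $t\ge\omega\zeta/2$. On the corresponding side,

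$$|F(0)q[v]-\tau|=d_v^\gamma\,(t+z[v]).$$

*Counting values.* At least $m/2$ layers on this side have mean $z$ at most $2\zeta$, and so contain a node with $z[v]\le4t/\omega$. For these nodes, the displayed quantity lies in $[d_v^\gamma t,\ (1+4/\omega)d_v^\gamma t]$. The intervals of different layers are disjoint, because $\rho^\gamma\ge1+5/\omega$. Hence $q$ takes at least $m/2$ values. Since $\ln\rho\le10/\omega$, this is at least $(\omega/61)\ln n$ for large $n$. ∎
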